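# Counting the Patterns on the Regularization Path of Rank-One Binary Matrix Factorization

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Rank-one binary matrix approximation extracts a dominant pattern from binary data, and a regularization parameter $\lambda$ controls how dense this pattern is. Shen, Ji and Ye gave an exact formulation of the problem and a relaxation that is solved by one minimum cut. We ask how many patterns these formulations pass through as $\lambda$ varies. For $m\times n$ matrices with $n\le m\le n^2$, we show that the worst-case number is $\Theta((mn)^{2/3})$ for the relaxation, which is $\Theta(n^{4/3})$ for square matrices. The same estimate holds for the exact formulation up to a factor $O((\log n)^{0.087})$. The lower bounds can be attained inside any fixed open subinterval of $(0,1)$. For the relaxation, a constant fraction of the rows and columns can leave and re-enter the optimal pattern that many times. In contrast, we show that $\lceil\log_2 n\rceil$ minimum cuts suffice to retain the approximation guarantee $2/(1+\lambda)$ simultaneously for all $\lambda\in[0,1)$.

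**General Terms:** Algorithms, Theory

**Keywords:** Binary matrix factorization, regularization path, parametric minimum cut, convex lattice polygon, multiplication table

## 1. INTRODUCTION

Binary data are often summarized by a block of rows and columns that consists mostly of ones. PROXIMUS [17] finds such a block, splits the data points according to their membership in it, and recurses. Shen, Ji and Ye [20] proposed to choose the block for $\mathbf A\in\{0,1\}^{m\times n}$ by solving

$$\min_{\mathbf x_1\in\{0,1\}^m,\ \mathbf x_2\in\{0,1\}^n}\ \|\mathbf A-\mathbf x_1\mathbf x_2^T\|_F^2+\lambda\|\mathbf x_1\|_2^2\|\mathbf x_2\|_2^2. \tag{1}$$

They gave an exact formulation, ILP1, and a relaxed one, ILP2. The latter reduces to a minimum cut and approximates (1) within a factor $2/(1+\lambda)$ for $0\le\lambda\le1$. They observed that the resulting hierarchy changes with $\lambda$, and left the dependence on $\lambda$ for future study.

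Subsequent work has concentrated on a fixed objective. For $\lambda=0$, the problem is NP-hard [6, 13] and has approximation schemes [2, 9]. The relaxation has been extended to weighted errors [18] and to missing entries [4]. Here we study a question that arises when $\lambda$ is tuned: *how many different patterns are there to choose from?*

Standard results on parametric cuts do not answer it. If source capacities increase while sink capacities decrease, then minimum cuts are nested and their number is at most linear in the number of nodes [11]. In the network for ILP2, the source and sink capacities move in the same direction. General networks can have exponentially many breakpoints [5, 19], but these examples need very large coefficients. In ILP2 all inner arcs have equal capacity, and every other capacity is determined by a row or column sum.

Integrality gives a bound of $O(mn)$, as in the work of Gan et al. [12] on graph clustering. Jarník's argument for convex lattice polygons [16] gives a better one. That argument has been applied to parametric sequence alignment [14], where matching lower bounds are known [8, 21]. The difficulty here is the lower bound, since one binary matrix must control all $2^{m+n}$ patterns well enough to separate objective values that differ by much less than one. We know of no earlier superlinear lower bound for either formulation.

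We assume $m\ge n\ge2$, transposing $\mathbf A$ if necessary. Our contributions are as follows.

- In Section 2, we put ILP1 and ILP2 into a common form and bound the number of breakpoints of each by $2(mn)^{2/3}$.

- In Section 3, we construct matrices whose zero counts dominate a given function of the two side lengths and take prescribed values at chosen points. The function must satisfy certain curvature conditions. This is the main technical step.

- In Section 4, we show that ILP2 can have $\Omega((mn)^{2/3})$ breakpoints when $m\le n^2$, with as many changes of a constant fraction of the pattern. For ILP1 we lose a factor $O((\log n)^{0.087})$. The loss arises because the area of a pattern must be an entry of a multiplication table.

- In Section 5, we show that $\lceil\log_2n\rceil$ solutions of ILP2 achieve the factor $2/(1+\lambda)$ for all $\lambda\in[0,1)$. General methods for parametric approximation [3, 12, 15] lose an additional factor $1+\varepsilon$.

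## 2. REFORMULATION AND UPPER BOUND

A *pattern* is a pair $(R,C)$ of a row set and a column set. Let $e(R,C)$ and $z(R,C)$ be the numbers of ones and zeros in $R\times C$. Let $d(R,C)$ be the total of the row sums of $\mathbf A$ over $R$ and the column sums of $\mathbf A$ over $C$. We write $|\mathbf A|$ for the number of ones in $\mathbf A$, and $[k]=\{1,\dots,k\}$. After eliminating auxiliary variables, the formulations of [20] are

$$\begin{aligned}
\text{ILP1:}&\quad \text{minimize}\quad \mathrm{cost}_\lambda=|\mathbf A|-(1-\lambda)e+(1+\lambda)z,\\
\text{ILP2:}&\quad \text{maximize}\quad \tfrac{1-\lambda}{2}\,d-(1+\lambda)z.
\end{aligned}$$

Here $\mathrm{cost}_\lambda$ is the objective of (1). Both problems are equivalent to

$$V(\tau)=\min_{R,C}\ \big(z(R,C)-\tau X(R,C)\big), \tag{2}$$

where the *size* $X$ and the parameter $\tau$ are as follows.

| | size $X$ | parameter $\tau$ |
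|---|---|---|
| ILP1 | $\lvert R\rvert\,\lvert C\rvert$ | $(1-\lambda)/2$ |
| ILP2 | $d(R,C)$ | $(1-\lambda)/(2+2\lambda)$ |

In both cases $\lambda\mapsto\tau$ is a decreasing bijection from $(0,1)$ to $(0,\frac12)$. The function $V$ is concave and piecewise linear. A *breakpoint* is a parameter value in this range at which its slope changes. The set of optimal patterns is constant between consecutive breakpoints. The smallest family containing an optimal pattern for every $\lambda\in(0,1)$ has one more member than there are breakpoints.

For fixed $C$, including row $i$ adds $z(\{i\},C)-\tau w_i$ to the objective (2), where $w_i$ is $|C|$ for ILP1 and the row sum for ILP2. We call this the *contribution* of the row. An optimal pattern contains every row with negative contribution and no row with positive contribution. The same holds for columns.

The following bound is an application of Jarník's argument [16].

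**PROPOSITION 1.** *For every binary matrix $\mathbf A$, each of ILP1 and ILP2 has at most $2|\mathbf A|^{2/3}$ breakpoints.*

PROOF. Every optimal pattern has $0\le X\le2|\mathbf A|$. This is clear for ILP2. For ILP1, comparison with the empty pattern gives $z\le X/2$, so $X\le2e$. We may therefore assume $|\mathbf A|>0$.

Each breakpoint equals $\Delta z/\Delta X$, where the integers $\Delta z$ and $\Delta X>0$ are the changes between the two adjacent pieces. The values $\Delta X$ sum to at most $2|\mathbf A|$, so at most $2|\mathbf A|/Q$ of them exceed $Q$. There are at most $Q^2/4$ fractions in $(0,\frac12)$ with denominator at most $Q$. Take $Q=2|\mathbf A|^{1/3}$. □

The method of Eisner and Severance [7] uses a constant number of optimizations per piece. It therefore computes the whole path of ILP2 with $O((mn)^{2/3})$ minimum cuts.

## 3. MATRICES WITH PRESCRIBED ZERO COUNTS

The pieces of $V$ correspond to vertices of the lower convex hull of the points $(X,z)$. To obtain many vertices, we will keep the relevant points above a convex curve and bring many of them very close to it. This section provides the necessary control over $z$. We fix $W=10^6$ and do not optimize constants.

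**DEFINITION 1.** Let $L\ge W$, $M\ge2L$ and $N$ be positive integers with $W\mid N$. A function

$$\Phi(r,c)=\phi(r)+\psi(c)+\beta rc\qquad\text{on }[0,M]\times[0,N]$$

is *admissible* if $\phi$ and $\psi$ are twice continuously differentiable and, for some $\mu\ge L/8$,

$$\frac1L\le\phi''\le\frac2L,\qquad \mu\le\psi''\le\frac{3\mu}2,\qquad 12\le(1-\beta)W\le24. \tag{3}$$

A *marking* is a set of integer points $(r,c)$ of this box, called *marks*, with $2L\le r\le M-2L$ and $W\mid c$. Two marks with the same $c$ must be at least $2L$ apart. Each mark carries an integer *target* in $[\Phi(r,c),\Phi(r,c)+2]$.

**THEOREM 2.** *For every admissible $\Phi$ and every marking, there are a matrix $\mathbf E\in\{0,1\}^{M\times N}$ and integers $z_0,u_1,\dots,u_M,v_1,\dots,v_N$ with the following properties. Let $z_{\mathbf E}$ count zeros of $\mathbf E$, and put*

$$Z(R,C)=z_0+\sum_{i\in R}u_i+\sum_{j\in C}v_j+z_{\mathbf E}(R,C).$$

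*(a) For all $R\subseteq[M]$ and $C\subseteq[N]$, we have $Z(R,C)\ge\Phi(|R|,|C|)$. The difference is at least $1$ unless $C=[c]$ for a multiple $c$ of $W$.*

*(b) At a mark $(r,c)$, the minimum of $Z(R,[c])$ over $|R|=r$ equals the target and is attained by $R=[r]$.*

*(c) Each $u_i$ is within $6$ of a value of $\phi'$, and each $v_j$ is within $L$ of a value of $\psi'$.*

We first prescribe $Z$ on pairs of initial segments, and then bound it on all other patterns.

### 3.1 Convex Integer Sequences

**LEMMA 3.** *For each multiple $c$ of $W$ in $[0,N]$, there is a function $f_c:\{0,\dots,M\}\to\mathbb Z$ that equals the target at every mark $(r,c)$ and whose increments $s_c(i)=f_c(i)-f_c(i-1)$ are nondecreasing. Moreover,*

$$0\le f_c(r)-\Phi(r,c)\le5L,\qquad |s_c(i)-\phi'(i)-\beta c|\le6. \tag{4}$$

PROOF. Put $F=\Phi(\cdot,c)$. Take as *knots* the marked values of $r$, the endpoints $0$ and $M$, and enough further integers to make every gap length lie in $[2L,4L]$. Give each unmarked knot the target $\lceil F\rceil$.

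Consider a gap of length $\ell$ over which the target changes by $k\ell+p$, with integers $k$ and $0\le p<\ell$. Use $\ell-p$ increments equal to $k$, followed by $p$ increments equal to $k+1$. At offset $y$ in the gap, $f_c$ lies below the chord through the two targets by

$$\frac{\min\{yp,\ (\ell-y)(\ell-p)\}}{\ell}\in\Big[0,\frac{y(\ell-y)}\ell\Big].$$

By (3), this chord exceeds $F$ by at least $y(\ell-y)/(2L)\ge y(\ell-y)/\ell$, and by at most $\ell^2/(4L)+2\le5L$. This proves the first part of (4).

The averages of $F'$ over consecutive gaps increase by at least $2$. The slope of each target chord is within $2/\ell\le\frac12$ of the corresponding average. Hence consecutive target slopes increase by at least $1$. Each increment is the floor or ceiling of its target slope, so the increments are nondecreasing. Finally, throughout a gap $F'$ is within $\ell/L\le4$ of its average, which gives the second part of (4). □

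### 3.2 The Construction

Set $z_0=f_0(0)$ and $u_i=s_0(i)$. Divide the columns into blocks $\{c+1,\dots,c+W\}$ with $W\mid c$, and treat each block as follows.

**Weights:** Choose integers $v_j$ that differ by at most one and sum to $f_{c+W}(0)-f_c(0)$.

**Counts:** Give row $i$ exactly $s_{c+W}(i)-s_c(i)$ zeros in the block. By (4), the required number of ones is within $12$ of $(1-\beta)W$. By (3), it lies in $[0,36]$.

**Placement:** Process the rows in order. Put their ones into the columns of the block cyclically, each row continuing where the previous row stopped.

Telescoping gives

$$Z([r],[c])=f_c(r),\qquad u_i+z_{\mathbf E}(\{i\},[c])=s_c(i)\qquad\text{whenever }W\mid c. \tag{5}$$

In any interval of rows, the numbers of ones in two columns of a block differ by at most one. In particular,

$$\text{a column has at most }36k/W+1\text{ ones in any }k\text{ consecutive rows.} \tag{6}$$

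For a column $j$ in the block $\{c+1,\dots,c+W\}$, define

$$\pi_j(r)=v_j+z_{\mathbf E}([r],\{j\}),\qquad \sigma_j=\frac{\psi(c+W)-\psi(c)}W.$$

Each $\pi_j(r)$ is within $2$ of its block average, which is $(f_{c+W}(r)-f_c(r))/W$. By (4) and $L\ge W$,

$$|\pi_j(r)-\sigma_j-\beta r|\le 5L/W+2\le7L/W. \tag{7}$$

### 3.3 Analysis of Arbitrary Patterns

Fix a pattern $(R,C)$ with $|R|=r$ and $|C|=c$. Let $c_0\in[0,N]$ be a multiple of $W$ nearest to $c$. Put $D=C\mathbin{\triangle}[c_0]$ and $q=|D|$. The next lemma bounds the gain from choosing rows out of order. The one after it bounds the loss from choosing columns out of order.

**LEMMA 4.** $Z(R,C)\ge Z([r],C)-937q^2L/W$.

PROOF. The case $r=0$ is trivial. Write $s=s_{c_0}$, and let $k_i\le q$ be the number of ones of row $i$ in the columns $D$. By (5), the quantity $u_i+z_{\mathbf E}(\{i\},C)$ is within $k_i$ of $s(i)+c-c_0$. Since $s$ is nondecreasing and $|R\setminus[r]|=|[r]\setminus R|$,

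$$Z(R,C)-Z([r],C)\ \ge\sum_{i\in R\triangle[r]}\big(|s(i)-s(r)|-k_i\big).$$

If $q=0$, no term is negative. If $q\ge1$, a negative term requires $|s(i)-s(r)|<q$. By (3) and (4), this implies $|i-r|<(q+12)L\le13qL$. Such rows lie in an interval of at most $26qL$ rows. By (6), the sum of $k_i$ over this interval is at most

$$q\,(936qL/W+1)\le937q^2L/W.\qquad\square$$

**LEMMA 5.** $Z([r],C)\ge\Phi(r,c)+q^2L/256-7qL/W$.

PROOF. For a column $j$ in the block $\{c'+1,\dots,c'+W\}$, let $\omega_j=|c'+W/2-c_0|$. Put $T=\sum_{j\in D}\omega_j$.

Every $\omega_j$ is at least $W/2$, and $|c-c_0|\le\min\{q,W/2\}$. Also, the $k$-th nearest column on either side of the boundary of $[c_0]$ has $\omega_j\ge k/2$. If $D$ has $q_+$ and $q_-$ columns on the two sides, it follows that

$$T\ge qW/2\ge(c-c_0)^2,\qquad T\ge(q_+^2+q_-^2)/4\ge q^2/8. \tag{8}$$

Since $\psi''\ge\mu$, the difference $\sigma_j-\psi'(c_0)$ is at least $\mu\omega_j$ for $j>c_0$ and at most $-\mu\omega_j$ for $j\le c_0$. By (4), (5) and (7),

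$$\begin{aligned}
Z([r],C)&=f_{c_0}(r)+\sum_{j\in C\setminus[c_0]}\pi_j(r)-\sum_{j\in[c_0]\setminus C}\pi_j(r)\\
&\ge\Phi(r,c_0)+(\beta r+\psi'(c_0))(c-c_0)+\mu T-7qL/W.
\end{aligned}$$

On the other hand, Taylor's theorem and (3) give

$$\Phi(r,c)\le\Phi(r,c_0)+(\beta r+\psi'(c_0))(c-c_0)+\tfrac34\mu(c-c_0)^2.$$

By (8), the difference is at least $\mu T/4-7qL/W$, and $\mu T/4\ge q^2L/256$. □

PROOF OF **Theorem 2**. Lemmas 4 and 5 give

$$Z(R,C)-\Phi(r,c)\ge q^2L\Big(\frac1{256}-\frac{944}W\Big)\ge q^2,$$

which proves (a). Part (b) follows from (5) and Lemma 3. Part (c) follows from (4) with $c=0$ and from (7) with $r=0$, because $\sigma_j$ is a value of $\psi'$. □

## 4. LOWER BOUNDS ON THE NUMBER OF PATTERNS

We can now prove the main theorem. Let

$$B=\min\{(mn)^{2/3},\,n^2\},\qquad \delta=1-\frac{1+\ln\ln2}{\ln2}=0.08607\ldots$$

**THEOREM 6.** *Fix a nonempty open interval $\Lambda\subseteq(0,1)$. The following hold for all sufficiently large $n$ and all $m\ge n$, with constants depending only on $\Lambda$.*

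*(a) There is an $m\times n$ binary matrix for which ILP2 has $\Omega(B)$ breakpoints in $\Lambda$. Moreover, there are a set $R^*$ of $\Omega(m)$ rows, a set $C^*$ of $\Omega(n)$ columns, and an increasing sequence of $\Omega(B)$ values in $\Lambda$ at which the optimal pattern is unique. Along this sequence, the pattern alternates between containing all of $R^*$ and none of $C^*$, and containing all of $C^*$ and none of $R^*$.*

*(b) There is an $m\times n$ binary matrix for which the number of breakpoints of ILP1 in $\Lambda$ is*

$$\Omega\Big(\frac{B}{(\log n)^{\delta}(\log\log n)^{3/2}}\Big).$$

For $m\le n^2$ we have $B=(mn)^{2/3}$, so Proposition 1 gives the following.

**COROLLARY 7.** *For $n\le m\le n^2$, the largest number of breakpoints of ILP2 on an $m\times n$ binary matrix is $\Theta((mn)^{2/3})$. The same holds for ILP1 up to a factor $O((\log n)^{0.087})$.*

For $m\ge n^2$, Proposition 1 allows at most $2m$ breakpoints. Thus the worst-case path of ILP2 is superlinear in the number of nodes of its network exactly when $m=o(n^2)$.

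The two parts of Theorem 6 use different matrices, which we construct in parallel.

### 4.1 The Convex Curve

Choose $\tau_0$ and $\varepsilon>0$ so that $[\tau_0,\tau_0+5\varepsilon]$ corresponds to a subinterval of $\Lambda$, the number $1/\varepsilon$ is an integer, and $\varepsilon\le\min\{\tau_0/24,1/W\}$. These constants remain fixed as $n$ grows.

Let $a_0$ be the largest multiple of $W$ not exceeding $\varepsilon n/(4W)$. Let $b_0$ be the largest integer not exceeding $\varepsilon m/2$ with $b_0\equiv1\pmod{a_0}$. Set

$$a=a_0/\varepsilon,\qquad b=b_0/\varepsilon,\qquad M=2b_0,\qquad N=2a_0.$$

Then $a=\Theta(n)$, $b=\Theta(m)$, $2a\le n$, $2b\le m$ and $b\ge m/4\ge Wa$. With $\beta_0=1-24/W$, define the following.

| | $x(r,c)$ | $\kappa$ | $h_0(x)$ |
|---|---|---|---|
| ILP1 | $(b+r)(a+c)$ | $\beta_0-\tau_0$ | $\beta_0x-\kappa ab\ln x$ |
| ILP2 | $ar+bc$ | $\beta_0$ | $\tau_0x+\kappa x^2/(2ab)$ |

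In both cases $0.49\le\kappa\le1$. Let $I$ be the interval of values of $x(r,c)$ on $[0,M]\times[0,N]$. Put $L=\lceil b/(0.99\kappa a)\rceil$. For large $n$,

$$W\le L\le\frac{1.02\,b}{\kappa a}\le\frac{3b}a\le\frac{b_0}8. \tag{9}$$

**LEMMA 8.** *Let $h(x)=h_0(x)+\alpha x+\xi$, with $0\le\alpha\le\varepsilon$ and $\xi\in\mathbb R$. On $I$ we have*

$$\tau_0\le h'\le\tau_0+5\varepsilon,\qquad h''\ge\frac1{4ab}. \tag{10}$$

*The function $\Phi(r,c)=h(x(r,c))$ is admissible, and $\phi'/a$ and $\psi'/b$ take values in $[\tau_0,\tau_0+5\varepsilon]$.*

PROOF. We have $I=[ab,(1+2\varepsilon)^2ab]$ for ILP1 and $I=[0,4\varepsilon ab]$ for ILP2. In both cases $h_0'$ starts at $\tau_0$ and increases by at most $4\varepsilon$. The second derivative is $\kappa ab/x^2$ or $\kappa/(ab)$, respectively. This gives (10).

The mixed derivative of $\Phi$ is a constant $\beta$, equal to $\beta_0+\alpha$ for ILP1 and to $\beta_0$ for ILP2. So $\Phi$ has the required form with $\phi(r)=\Phi(r,0)$ and $\psi(c)=\Phi(0,c)-\Phi(0,0)$, and $23\le(1-\beta)W\le24$. Differentiation gives $\phi'(r)=a\,h'(x(r,0))$, $\psi'(c)=b\,h'(x(0,c))$, and

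$$0.99\,\kappa a/b\le\phi''\le\kappa a/b,\qquad 0.99\,\kappa b/a\le\psi''\le\kappa b/a.$$

By (9), condition (3) holds with $\mu=0.99\kappa b/a\ge L/8$. □

### 4.2 Lattice Points near the Curve

We define a set $P\subseteq I$ of integer *candidates*. Each candidate $x$ has one or two *positions* $(r,c)$, all of which satisfy

$$x(r,c)=x,\qquad b_0/4\le r\le3b_0/2,\qquad 0\le c\le N,\qquad W\mid c. \tag{11}$$

**ILP2.** For all integers $r,c$ with $b_0/4\le r\le b_0/2$, $0<c\le a_0/2$ and $W\mid c$, take the candidate

$$x(r+b_0,\,c)=x(r,\,c+a_0).$$

Call the first position *tall* and the second *wide*. Since $\gcd(a_0,b_0)=1$, two integer points with the same value of $x$ have second coordinates congruent modulo $a_0$. Hence the candidates are distinct, and each has no other integer preimage in the box. In particular, $|P|=\Omega(mn)$.

**ILP1.** Take all values of $x$ at integer points satisfying (11), and fix one position for each. To count them we use the following result of Ford [10, Corollary 2 and Theorem 2].

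> Fix $0<\theta<1<\gamma$. For sufficiently large $y$ and all $U\ge y^2$, the number of integers in $(\theta U,U]$ with a divisor in $(y,\gamma y]$ is $\Theta\big(U(\log y)^{-\delta}(\log\log y)^{-3/2}\big)$.

Take $y=a/W$, $\gamma=1+\varepsilon/4$, $U=(1+3\varepsilon/2)by$ and $\theta U=(1+\varepsilon)by$. Each integer counted has the form $kk'$ with $y<k'\le\gamma y$, and then $(1+\varepsilon/4)b\le k\le(1+3\varepsilon/2)b$. Thus $Wkk'=x(k-b,\,Wk'-a)$ is a candidate. Therefore

$$|P|=\Omega\big(mn(\log n)^{-\delta}(\log\log n)^{-3/2}\big).$$

We next tilt and shift the curve so that it passes just below many well-separated lattice points. Put

$$H=\lceil(ab)^{1/3}\rceil,\qquad \Delta=2H+4L,\qquad \eta=\frac{\varepsilon}{2\Delta}.$$

For a candidate $x$ with position $(r,c)$, let $w=x(r+1,c)-x(r,c)$. This is $a+c$ for ILP1 and $a$ for ILP2. The *neighbors* of $x$ are the integers in $I$ of the form $x+k$ with $0<|k|\le H$, or $x+kw$ with $0<|k|\le2L$, where $k\in\mathbb Z$. There are at most $\Delta$ of them. Call an integer $x\in I$ *close* if $\lceil h(x)\rceil-h(x)<\eta$.

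**LEMMA 9.** *There are $\alpha\in[0,\varepsilon]$, $\xi\in[0,1]$ and $S\subseteq P$ with $|S|\ge\eta|P|/2$ such that every member of $S$ is close and has no close neighbor.*

PROOF. We use the deletion method [1]. First take $(\alpha,\xi)$ uniformly from $[0,1]^2$. For distinct integers $x$ and $x'$, the values $h(x)$ and $h(x')$ modulo $1$ are independent and uniform. So both integers are close with probability $\eta^2$.

Now condition on $\alpha\le\varepsilon$. The probability for a pair becomes at most $\eta^2/\varepsilon$. A single integer is still close with probability $\eta$, because $\xi$ remains uniform. A candidate is therefore close and has no close neighbor with probability at least $\eta-\Delta\eta^2/\varepsilon=\eta/2$. Take expectations. □

Fix these $\alpha$, $\xi$ and $S$. Since $\Delta=O((mn)^{1/3}+m/n)$,

$$|S|=\Omega\big(B\,|P|/(mn)\big). \tag{12}$$

Mark all positions of members of $S$. For ILP1, call each such position *preferred*. For ILP2, go through $S$ in increasing order and prefer the tall and the wide position alternately. Give the preferred position of $x$ the target $\lceil h(x)\rceil$. Give its other position, if any, the target $\lceil h(x)\rceil+1$.

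This is a marking for $\Phi(r,c)=h(x(r,c))$. The required distance from $0$ and $M$ follows from (9) and (11). Two marks with the same $c$ at distance at most $2L$ would give a member of $S$ with a close neighbor. Let $\mathbf E$, $u_i$, $v_j$, $z_0$ and $Z$ be supplied by Theorem 2.

### 4.3 Embedding into a Binary Matrix

By Theorem 2(c), Lemma 8 and (9), for large $n$ we have

$$u_i/a,\ v_j/b\in[\tau_0-\varepsilon,\ \tau_0+6\varepsilon]\subset(0,1). \tag{13}$$

Form the following block matrix, with $m_0$ anchor rows and $n_0$ anchor columns.

| | anchor columns | core columns | filler columns |
|---|---|---|---|
| **anchor rows** | all ones | $v_j$ zeros in column $j$ | all zeros |
| **core rows** | $u_i$ zeros in row $i$ | $\mathbf E$ | adjustable |
| **filler rows** | all zeros | adjustable | all zeros |

For ILP1, take $m_0=b$, $n_0=a$, and no filler rows or columns.

For ILP2, take $m_0=\lfloor(1+\tau_0-3\varepsilon)b\rfloor$ and $n_0=\lfloor(1+\tau_0-3\varepsilon)a\rfloor$, with $10\varepsilon b$ filler rows and $10\varepsilon a$ filler columns. Outside the filler columns, core row $i$ has between $n_0-u_i$ and $n_0-u_i+2\varepsilon a$ ones. By (13), this number lies in $[a-10\varepsilon a,\,a]$. We can thus choose the adjustable entries so that every core row has sum exactly $a$. In the same way, we give every core column sum exactly $b$.

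In both cases $a\le n_0\le3a/2$, so (13) shows that the required zeros fit. The number of non-anchor columns is at most $12\varepsilon a\le\tau_0n_0/2$. The analogous bounds hold for rows. Hence the matrix has at most $2b\le m$ rows and $2a\le n$ columns. Pad it with zero rows and columns to obtain $\mathbf A\in\{0,1\}^{m\times n}$.

**LEMMA 10.** *For $\tau_0\le\tau<\frac12$, every optimal pattern of (2) contains all anchor rows and columns, and no filler or padding rows or columns.*

PROOF. First consider the matrix without padding. At an optimal pattern, each anchor row has $w_i>n_0/2$. This is immediate for ILP2. For ILP1, comparison with the anchor block gives $|R||C|\ge m_0n_0$, while $|R|<2m_0$.

An anchor row has at most $\tau_0n_0/2$ zeros, so its contribution is negative and it is selected. The same argument applies to anchor columns. A filler row then has at least $n_0$ zeros in the selected columns and has $w_i<2n_0$, so its contribution is positive. The same holds for filler columns.

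Padding rows and columns always have nonnegative contribution. Removing them from an optimal pattern of $\mathbf A$ therefore leaves an optimal pattern of the unpadded matrix. So all anchors are present. Every padding row or column then has strictly positive contribution and cannot have been selected. □

We identify a pattern of this form with its core part $(R,C)$. Its number of zeros is $Z(R,C)-z_0$. Its size is $x(|R|,|C|)$ up to a fixed additive constant. Thus (2) reduces to minimizing

$$Z(R,C)-\tau\,x(|R|,|C|). \tag{14}$$

### 4.4 Analysis of the Optimal Patterns

**LEMMA 11.** *Let $x\in S$ and $\tau=h'(x)$. Every minimizer of (14) satisfies $x(|R|,|C|)=x$ and $Z(R,C)=\lceil h(x)\rceil$.*

PROOF. Put $x'=x(|R|,|C|)$. Let $(r,c)$ be the preferred position of $x$. Comparison with $([r],[c])$ gives $Z(R,C)-\tau x'\le\lceil h(x)\rceil-\tau x$. Equivalently,

$$\big[Z(R,C)-h(x')\big]+\big[h(x')-h(x)-h'(x)(x'-x)\big]\le\lceil h(x)\rceil-h(x)<\eta.$$

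The first bracket is nonnegative by Theorem 2(a). The second is at least $(x'-x)^2/(8ab)$ by (10). So both are less than $\eta$.

Since $Z(R,C)$ is an integer, it equals $\lceil h(x')\rceil$, and $x'$ is close. Also,

$$(x'-x)^2<8ab\eta\le2\varepsilon ab/H\le H^2.$$

As $x$ has no close neighbor, $x'=x$. □

PROOF OF **Theorem 6**. By (10), the values $h'(x)$ for $x\in S$ are distinct and correspond to values of $\lambda$ in $\Lambda$. By Lemmas 10 and 11, $V$ is differentiable at each of them, with a different slope each time. So there are at least $|S|-1$ breakpoints in $\Lambda$. Together with (12) and the estimates for $|P|$, this proves (b) and the count in (a).

It remains to identify the optimal pattern of ILP2 at $\tau=h'(x)$. By Lemma 11, the pair $(r,c)=(|R|,|C|)$ is one of the two positions of $x$, and $Z(R,C)<\Phi(r,c)+1$. Theorem 2(a) gives $C=[c]$. Theorem 2(b) then shows that $(r,c)$ is the preferred position and that $([r],[c])$ is optimal.

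No core row has contribution zero, since adding or removing it would give an optimal pattern of a different size. Hence $C$ determines $R$, and $([r],[c])$ is the unique optimum.

Let $R^*$ consist of the core rows with index in $(b_0/2,b_0]$, and let $C^*$ consist of the core columns with index in $(a_0/2,a_0]$. The pattern at a tall position contains $R^*$ and avoids $C^*$. The pattern at a wide position contains $C^*$ and avoids $R^*$. The preferred positions alternate and $h'$ is increasing, which completes the proof. □

## 5. ERROR-BOUNDED APPROXIMATION FOR ALL PARAMETERS

Although the path can be long, a few of its patterns suffice for the approximation guarantee. Let $K=\lceil\log_2n\rceil$ and

$$\lambda_k=\frac{2^{k-1}-1}{2^{k-1}+1}\quad(1\le k\le K),\qquad \lambda_{K+1}=1.$$

The sequence begins $0,\frac13,\frac35,\frac79$.

**THEOREM 12.** *For every $m\times n$ binary matrix and $1\le k\le K$, any optimal pattern of ILP2 at $\lambda_k$ satisfies*

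$$\mathrm{cost}_\lambda(R,C)\le\frac2{1+\lambda}\,\min_{R',C'}\mathrm{cost}_\lambda(R',C')\qquad\text{for all }\lambda\in[\lambda_k,\lambda_{k+1}).$$

The proof refines the counting argument of [20, Theorem 6]. That argument discards a term proportional to the number of covered zeros. We use this term to pay for the change of parameter.

PROOF. Let $\tau$ be the ILP2 parameter of $\lambda$. The parameter of $\lambda_k$ is $\tau_k=2^{-k}\ge\tau$. We have $1+2\tau=2/(1+\lambda)$ and

$$\frac{\mathrm{cost}_\lambda}{1+\lambda}=(\tfrac12+\tau)|\mathbf A|-2\tau e+z. \tag{15}$$

Define $G(\tau)=\max(d-|\mathbf A|-z/\tau)$, with the maximum taken over all patterns. Its maximizers are the optimal patterns of ILP2. The function $G$ is nondecreasing. It is also nonnegative, as we may select all rows and no columns. Every pattern has $2e\le d$, so (15) is always at least $|\mathbf A|/2-\tau G(\tau)$.

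Now take a pattern that is optimal at $\tau_k$. We claim that $z\le2\tau z/\tau_k$. For $k<K$, this follows from $\tau\ge\tau_k/2$. For $k=K$, a row with a zero in a selected column has contribution at least $1-\tau_K(n-1)>0$, so $z=0$.

Inclusion and exclusion give $e\ge d-|\mathbf A|$. For this pattern, (15) is therefore at most

$$(\tfrac12+\tau)|\mathbf A|-2\tau G(\tau_k)\le(1+2\tau)\big(|\mathbf A|/2-\tau G(\tau)\big),$$

where we used $G(\tau_k)\ge G(\tau)\ge0$ and $1+2\tau\le2$. □

## 6. CONCLUSION

We have shown that, for $n\le m\le n^2$, the minimum-cut relaxation of regularized rank-one binary approximation passes through $\Theta((mn)^{2/3})$ patterns in the worst case. The same estimate holds for the exact problem up to a small power of $\log n$. In the relaxation, the induced split of the data can move a constant fraction of the points back and forth that many times. Nevertheless, logarithmically many cuts preserve the error bound for all $\lambda\in[0,1)$.

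The lower bounds are asymptotic, with very small constants, and do not describe typical data. They concern optimal solutions of ILP1 and ILP2, and we have not analyzed the iterative improvement that [20] applies after the cut. Two gaps remain. We do not know whether the logarithmic loss for ILP1 is necessary. For $m>n^2$, our bounds for ILP2 are $\Omega(n^2)$ and $O((mn)^{2/3})$.
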